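# Hybrid Finite Time Parameter Estimation with Few Integrators: The Exact Number of Excited Periods for Smooth Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid estimators promise finite time convergence with cheap flows, the expensive linear algebra being left to the jumps. We determine how far this can go for a linear regression with $n$ parameters whose regressor is received online. We consider deterministic estimators with $m$ flowing states, $C^1$ flow maps, closed jump sets, and unrestricted memory and computation at jumps. Such an estimator can be exact after $J$ periods, for every regressor that is exciting on each period, if and only if the list $n+1,n,\dots,2$ can be cut into at most $J$ consecutive blocks of sum at most $m$. Thus $n$ flowing states never suffice, and the best use of $2n$ of them takes $(\pi^2/3-3+o(1))n$ periods. For analytic flows and periodic jumps that do not sample the data, fewer periods do not give exactness on any set of positive measure of parameters and piecewise constant regressors. We also give an estimator with $O(n)$ flow cost and bound its noise gain under uniform excitation. With randomization and fast enough jumps, it is almost surely exact for each fixed bounded regressor that is exciting on a single interval.

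## I. INTRODUCTION

The gradient algorithm estimates $n$ parameters of a linear regression with $n$ integrators, but it converges only asymptotically. Integrating the normal equations gives the exact parameter after one interval of excitation [3], at the price of $n(n+3)/2$ integrators.

The hybrid estimator of Saoud, Johnson and Sanfelice [1] aims to combine the two advantages. It runs two gradient flows and resets them to the true parameter after one excited period. Its cost is counted as $O(n)$ during flows, with all matrix operations charged to the jumps. The reset, however, uses two state-transition matrices, which depend on the regressor over the whole period. Unless the regressor is known beforehand or recorded, the flows must carry this information to the jump. The later design in [2] does integrate a transition matrix. This raises a question: if jumps and stored memory are free, how small can the flowing state be, and how much excitation does a small one cost?

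This paper gives the exact answer. When $r$ directions of the parameter are still unknown, removing one of them takes $r+1$ integrators during one excited period. These costs add up within a period, and unused integrators cannot be credited to the next one. Block elimination attains this count (Proposition 1). No deterministic estimator with $C^1$ flows and closed jump sets does better over all exciting regressors (Theorem 1). For analytic flows and periodic jumps that do not sample the data, the same bound holds on every set of positive measure of parameters and piecewise constant regressors (Theorem 2). For those estimators, neither approximate knowledge of the regressor nor randomization saves a period.

The closest lower bounds that we know restrict the total memory. Following Raz's work on parities [4], Dagan, Kur and Shamir proved that one-pass linear regression needs $\Omega(n^2)$ bits [5]. Trade-offs between bits and samples appear in [6], [7]. For real-valued memory, [8] uses invariance of domain to show that the normal equations are a minimal continuous summary for ridge regression. Rank arguments for smooth messages go back to [9], [10]. These bounds do not apply here, since our estimators may store anything and apply discontinuous maps at jumps. Our proof enlarges a manifold of reachable states one input at a time, as in Krener's accessibility argument [11]. Its main ingredient is a quantity that does not decrease along this construction.

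The algorithms use familiar ideas. The first is block elimination in the style of [12], with a different Gramian at each step. The second gains one equation per period, as Rieger's accelerated Kaczmarz method does per sweep [13].

Section II states the problem. Section III presents the estimators, and Section IV proves the lower bounds. Section V treats measurement noise, and Section VI applies the results to the setting of [1].

## II. Preliminaries

**Notations:** We write $|\cdot|$ for the Euclidean norm, $S^\dagger$ for the pseudoinverse of $S$, and $d(r):=r(r+3)/2$. Submanifolds are nonempty, embedded, of constant dimension and of class at least $C^1$. The standard facts (F1)–(F3) are recalled in the Appendix.

### A. Linear Regression

We consider
$$y(t)=\phi(t)^\top\theta^*, \tag{1}$$
where $\theta^*\in\mathbb R^n$ is constant and unknown. The regressor $\phi$ is piecewise continuous and right-continuous. The data are $u:=(\phi,y)$.

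### B. Excitation Conditions

Fix $\delta>0$. The $j$-th period and its Gramian are
$$I_j:=[(j-1)\delta,j\delta],\qquad G_j:=\int_{I_j}\phi\phi^\top dt .$$
The regressor is *exciting* on $I_j$ if $G_j$ is positive definite. As in Problem 1 of [1], no lower bound on the excitation is prescribed unless we say so.

### C. Hybrid Estimators

We use the hybrid systems framework of [14], with priority given to jumps.

**Definition 1.** An *estimator with $m$ integrators* has state $(x,q)\in\mathbb R^m\times Q$, where $Q$ is an arbitrary set. It has a fixed initial state, an output $\hat\theta=h(t,x,q)$, and dynamics
$$
\begin{aligned}
\dot x&=f_q(t,x,u),\quad q\text{ constant}, &&(t,x,u)\notin D_q,\\
(x,q)^+&=g(t,x,q,u), &&(t,x,u)\in D_q .
\end{aligned}\tag{2}
$$
Each $f_q$ is $C^1$ and each $D_q$ is closed. For all data generated by (1), the solution exists for all $t\ge0$ and has finitely many jumps in bounded time.

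The estimator is *periodic* if it jumps once at each of the times $\delta,2\delta,\dots$ and at no other time. It is *analytic* if each $f_q$ is real analytic.

No regularity is required of $g$ or $h$. The state at time $t$ means the state after all jumps at that time. Timers are not counted, since all maps may depend on $t$. Jumps may exchange variables between $x$ and $q$, so $m$ limits only the number of variables that move simultaneously.

### D. Problem Formulation

An estimator is *exact in $J$ periods* if $\hat\theta(J\delta)=\theta^*$ for every $\theta^*$ and every regressor that is exciting on each of $I_1,\dots,I_J$.

**Problem 1.** For which $(n,m,J)$ is there an estimator with $m$ integrators that is exact in $J$ periods?

Let $J^*(n,m)$ be the least $J$ for which there are integers
$$n=r_0\ge r_1\ge\dots\ge r_J=0,\qquad d(r_{j-1})-d(r_j)\le m\quad(1\le j\le J). \tag{3}$$
Set $J^*(n,m)=\infty$ if there is no such $J$. Since $d(r)-d(r-1)=r+1$, this is the least number of consecutive blocks of sum at most $m$ into which the list $n+1,n,\dots,2$ can be cut. For $n\ge1$, it is finite exactly when $m\ge n+1$, and then $J^*(n,m)\ge d(n)/m$.

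## III. Hybrid Finite Time Estimators with Few Integrators

### A. Prescribed Number of Integrators

Fix a sequence satisfying (3). During $I_j$, the memory holds $j$, an estimate $\hat\theta$, and a matrix $Z=[Z_1\ Z_2]$ with $n$ rows. Here $Z_1$ has $k:=r_{j-1}-r_j$ columns and $Z_2$ has $r_j$ columns. Initially $\hat\theta=0$ and $Z=I$. Starting each period from zero, the estimator integrates
$$\dot A=Z_1^\top\phi\phi^\top Z_1,\qquad \dot B=Z_1^\top\phi\phi^\top Z_2,\qquad \dot b=Z_1^\top\phi\,(y-\phi^\top\hat\theta). \tag{4}$$
At $t=j\delta$, it increments $j$, clears the integrators, and sets
$$\hat\theta^+=\hat\theta+Z_1A^{-1}b,\qquad Z^+=Z_2-Z_1A^{-1}B. \tag{5}$$
If $A$ is singular, $A^{-1}$ is replaced by zero.

**Proposition 1.** *The estimator (4)–(5) is periodic and analytic, has at most $m$ integrators, and is exact in $J$ periods.*

*Proof.* The flow maps are polynomial and the jump sets are $\{t\ge j\delta\}$. Since $A$ is symmetric, the number of integrators used in $I_j$ is
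$$\tfrac12k(k+1)+kr_j+k=d(r_{j-1})-d(r_j)\le m .$$

We show by induction that $Z$ has full column rank and that $\theta^*-\hat\theta$ lies in its range. Both properties hold initially. Suppose they hold during $I_j$, and write $\theta^*=\hat\theta+Z_1\xi_1+Z_2\xi_2$. At the jump, $A=Z_1^\top G_jZ_1$ is invertible and $b=A\xi_1+B\xi_2$. Solving for $\xi_1$ gives $\theta^*=\hat\theta^++Z^+\xi_2$. The columns of $Z^+$ are independent because those of $Z$ are. After $J$ jumps, $Z$ has no columns, so $\hat\theta=\theta^*$. ∎

### B. Linear Flow Cost

The products with $Z$ in (4) can take more than $O(m)$ operations. The next estimator has $n+1$ integrators and a flow map that takes $O(n)$ operations.

Its memory holds a symmetric matrix $S$ and a vector $s$, both initially zero. It also holds a unit eigenvector $v$ of $S$ for the smallest eigenvalue. Starting each period from zero, it integrates
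$$\dot a=(v^\top\phi)\,\phi,\qquad \dot b=(v^\top\phi)\,y. \tag{6}$$
At $t=j\delta$, it sets
$$S^+=S+\frac{aa^\top}{v^\top a},\qquad s^+=s+\frac{ab}{v^\top a} \tag{7}$$
if $v^\top a>0$, and leaves $S,s$ unchanged otherwise. It then chooses $v$ for the updated matrix. The output is $\hat\theta=S^\dagger s$.

**Proposition 2.**

*(a) For any choice of the eigenvectors, (6)–(7) is exact in $n$ periods.*

*(b) Let each $v$ be drawn uniformly from the unit sphere of its eigenspace, using fresh randomness. Fix a regressor, independent of the draws, with $|\phi|\le\phi_M$ and $\int_0^T\phi\phi^\top dt\ge\eta I$, where $T=J\delta$. If $(n-1)\phi_M^2\delta<\eta$, then $\hat\theta(T)=\theta^*$ almost surely.*

*Proof.* At the $j$-th jump, $a=G_jv$ and $b=a^\top\theta^*$. Hence $s=S\theta^*$ at all times, and it suffices to show that $S$ becomes invertible.

While $S$ is singular, $v\in\ker S$. If also $v^\top G_jv>0$, then $\ker S^+=\ker S\cap a^\perp$ does not contain $v$, so the kernel loses one dimension. This proves (a).

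In (b), almost surely, each period either reduces the kernel or has $G_j$ vanishing on the current kernel. Suppose a unit vector $z$ remains in the kernel at time $T$. Then at most $n-1$ periods have reduced the kernel, and $G_jz=0$ in all the others. Thus
$$\eta\le\sum_{j=1}^Jz^\top G_jz\le(n-1)\phi_M^2\delta,$$
a contradiction. ∎

## IV. Optimality of the Number of Periods

### A. Effect of One Pulse

We follow sets of pairs $(\theta,x)$ such that the parameter $\theta$ can produce the integrator state $x$. Let $P(\theta,x):=x$.

**Definition 2.** A *sheet* is a submanifold $\mathcal M\subset\mathbb R^n\times\mathbb R^m$ on which $P$ has constant rank. For $p\in\mathcal M$, let
$$N(p):=\{\zeta\in\mathbb R^n:(\zeta,0)\in T_p\mathcal M\}.$$
The *ambiguity* of $\mathcal M$ is $\ell:=\dim N(p)$, and its *value* is
$$V(\mathcal M):=\dim\mathcal M+\tfrac12\ell(\ell+1).$$

The space $N(p)$ depends continuously on $p$. By (F1), each nonempty level set of $P$ in $\mathcal M$ has the form $\Theta'\times\{x\}$, where $\Theta'$ is a submanifold of dimension $\ell$. Since $\dim\mathcal M\le m+\ell$, and since a sheet $\Theta\times\{x\}$ has ambiguity $\dim\Theta$,
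$$V(\mathcal M)\le m+d(\ell),\qquad V(\Theta\times\{x\})=d(\dim\Theta). \tag{8}$$
The inequalities in (3) will therefore follow if the regressor can keep $V$ from decreasing.

Fix a continuous profile $\beta:[0,1]\to[0,1]$, not identically zero. A *pulse with value* $c\in\mathbb R^n$ on $[t',t'')$ is the regressor
$$\phi(t)=\bar\beta(t)c,\qquad \bar\beta(t):=\beta\big((t-t')/(t''-t')\big).$$
Fix $q$. Let $\Gamma(x,c,\sigma)$ be the value at $t''$ of the solution to
$$\dot\xi=f_q\big(t,\xi,\bar\beta(t)c,\bar\beta(t)\sigma\big),\qquad\xi(t')=x .$$
The map $\Gamma$ is $C^1$ on its open domain, and analytic if $f_q$ is. For fixed $(c,\sigma)$, it is a diffeomorphism onto its image. The pulse acts on $p=(\theta,x)$ by
$$\Psi(p,c)=\Psi_c(p):=\big(\theta,\Gamma(x,c,c^\top\theta)\big). \tag{9}$$
Each $\Psi_c$ is also a diffeomorphism onto its image.

In this subsection, $\mathcal M$ is a sheet of ambiguity $\ell$, and $\mathcal B$ is either $\mathbb R^n$ or an open ball centered at zero. We assume that $\Psi$ is defined on $\mathcal M\times\mathcal B$ and restrict it to this set. A point $(p_0,c_0)$ is called

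- *regular* if $\Psi$ and $P\circ\Psi$ have constant rank near it;
- *transversal* if $(p,\tau)\mapsto\Psi(p,\tau c_0)$ is an immersion at $(p_0,1)$.

Transversal points form an open set. By (F1), regular points form an open dense set. Each regular point has arbitrarily small neighborhoods $U$ that $\Psi$ maps submersively onto a sheet $\mathcal M'$. We call $\mathcal M'$ a *successor* of $\mathcal M$ at that point, and denote its spaces and ambiguity by $N'$ and $\ell'$.

**Lemma 1.** *Let $\mathcal M'$ be a successor at the regular point $(p_0,c_0)$.*

*(a) $\dim\mathcal M'\ge\dim\mathcal M$ and $\ell'\ge\ell-1$.*

*(b) If $\ell'=\ell-1$, then $\dim\mathcal M'\ge\dim\mathcal M+\ell-1$.*

*(c) If $(p_0,c_0)$ is transversal, then $V(\mathcal M')\ge V(\mathcal M)$.*

*Proof.* The first inequality holds because $\Psi_{c_0}$ is an immersion. Let $(p,c)\in U$ and $\zeta\in N(p)\cap c^\perp$. By (9),
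$$D\Psi_c(p)(\zeta,0)=(\zeta,\partial_\sigma\Gamma\,c^\top\zeta)=(\zeta,0).$$
Therefore
$$N(p)\cap c^\perp\subset N'(\Psi(p,c)), \tag{10}$$
which completes (a). If $\ell'\ge\ell$, then (c) follows from (a).

Now assume $\ell'=\ell-1$. By dimension, (10) is then an equality, so
$$c\perp N'(\Psi(p,c))\qquad\text{for all }(p,c)\in U. \tag{11}$$
Set $E:=N'(\Psi(p_0,c_0))$, a space of dimension $\ell-1$. By continuity, we can shrink $U$ so that $E\cap N'(p')^\perp=\{0\}$ for all $p'\in\Psi(U)$. Near $(p_0,1,0)$ in $\mathcal M\times\mathbb R\times E$, define
$$F(p,\tau,e):=\Psi\big(p,\tau(c_0+e)\big)\in\mathcal M'.$$

The value of $F$ determines $e$. Indeed, suppose $F(p,\tau,e)=F(\tilde p,\tilde\tau,\tilde e)=p'$. By (11), both $c_0+e$ and $c_0+\tilde e$ are orthogonal to $N'(p')$. Thus $e-\tilde e\in E\cap N'(p')^\perp=\{0\}$.

Since each $\Psi_c$ is injective, $(p,e)\mapsto F(p,1,e)$ is injective. Then (F2) gives (b).

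If the point is transversal, the map $(p,\tau,e)\mapsto(F(p,\tau,e),e)$ is an immersion at $(p_0,1,0)$, hence injective nearby. As $F$ determines $e$, the map $F$ itself is injective there. By (F2), $\dim\mathcal M'\ge\dim\mathcal M+\ell$. The second term of $V$ has decreased by exactly $\ell$, which proves (c). ∎

The next lemma covers the absence of transversal points.

**Lemma 2.** *Let $p_0\in\mathcal M$ and $c\in\mathcal B$. Suppose no point $(p,\tau c)$ with $p\in\mathcal M$ and $0<|\tau|\le1$ is transversal. Then $p_0$ has a neighborhood $W$ in $\mathcal M$ such that, for all small $|\tau|$, $\Psi_{\tau c}(W)$ is a sheet with the same dimension and ambiguity as $\mathcal M$.*

*Proof.* The map $K(p,\tau):=\Psi(p,\tau c)$ has rank at least $\dim\mathcal M$. By hypothesis, equality holds for $0<|\tau|\le1$. It also holds at $\tau=0$, because rank is lower semicontinuous.

By (F1), $K$ maps a neighborhood of $(p_0,0)$ onto a submanifold of dimension $\dim\mathcal M$. The embedding $\Psi_0$ maps a neighborhood $W_0$ of $p_0$ onto an open subset of that submanifold. By continuity, there is a smaller neighborhood $W$ with $\Psi_{\tau c}(W)\subset\Psi_0(W_0)$ for small $|\tau|$. This subset is open in $\Psi_0(W_0)$, since the dimensions agree.

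Finally, $\Psi_0(\theta,x)=(\theta,\Gamma(x,0,0))$ acts on $x$ by a diffeomorphism that does not depend on $\theta$. Thus $\Psi_0(W_0)$ is a sheet of ambiguity $\ell$. ∎

**Lemma 3.**

*(a) Let $C\subset\mathbb R^n$ be nonempty, open, and invariant under multiplication by nonzero scalars. There is a sheet $\mathcal M'\subset\Psi(\mathcal M\times(\mathcal B\cap C))$ with $V(\mathcal M')\ge V(\mathcal M)$.*

*(b) If $f_q$ and $\mathcal M$ are analytic and $\mathcal B=\mathbb R^n$, every successor satisfies $V(\mathcal M')\ge V(\mathcal M)$.*

*Proof.* (a) If $\mathcal M\times(\mathcal B\cap C)$ contains a transversal point, it contains one that is also regular, and Lemma 1(c) applies. Otherwise, apply Lemma 2 with any $c\in\mathcal B\cap C$ and a small $\tau\ne0$.

(b) We may assume that $\mathcal M$ is connected. If a transversal point exists, such points are dense by (F3). Then Lemma 1(c) applies at a point of the neighborhood $U$ that defines the successor.

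If none exists, fix $c$. By Lemma 2, the rank of $P\circ\Psi_{\tau c}$ at $p\in\mathcal M$ equals $\dim\mathcal M-\ell$ for a nonempty open set of pairs $(p,\tau)$. By (F3), it is at most this number on all of $\mathcal M\times\mathbb R$. Taking $\tau=1$, the kernel of $D(P\circ\Psi_c)(p)$ in $T_p\mathcal M$ has dimension at least $\ell$. For $(p,c)\in U$, the map $D\Psi_c(p)$ sends this kernel injectively into $N'\times\{0\}$. Hence $\ell'\ge\ell$, and Lemma 1(a) finishes the proof. ∎

### B. Arbitrary Triggering of Jumps

We can now solve Problem 1.

**Theorem 1.** *An estimator with $m$ integrators, in the sense of Definition 1, that is exact in $J$ periods exists if and only if $J\ge J^*(n,m)$.*

*Proof.* Sufficiency is Proposition 1. For necessity, fix an estimator. We construct submanifolds $\Theta_0\supset\Theta_1\supset\cdots$, of dimensions $r_j$, and estimator states $z_j$ with two properties:

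1. Every $\theta\in\Theta_j$ produces the state $z_j$ at time $j\delta$ for some regressor that is exciting on $I_1,\dots,I_j$ and vanishes at $j\delta$.
2. For $j\ge1$, $d(r_{j-1})-d(r_j)\le m$.

Let $\Theta_0$ be an open ball, and let $z_0$ be the state at time zero when $\phi(0)=0$.

Suppose $\Theta_{j-1}$ and $z_{j-1}$ are given. Continue from $z_{j-1}$ with $u\equiv0$. This solution has finitely many jumps in $I_j$. Hence the interior of $I_j$ contains an interval $[t_0,t_n]$ of positive length on which $q$ is constant and $(t,x(t),0)\notin D_q$. Divide this interval into $n$ parts, and place pulses with values $c_1,\dots,c_n$ on them. Set $\phi=0$ on the rest of $I_j$.

The set $D_q$ is closed and $\Theta_{j-1}$ is bounded. By continuous dependence, there is a ball $\mathcal B$ centered at zero such that the solution flows throughout $[t_0,t_n]$ whenever $\theta\in\Theta_{j-1}$ and all $c_i\in\mathcal B$.

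Start from the sheet $\mathcal M_0:=\Theta_{j-1}\times\{x(t_0)\}$. For $i=1,\dots,n$, apply Lemma 3(a) to the $i$-th pulse with
$$C_i:=\Big\{c:|c^{(i)}|>\sum_{l\ne i}|c^{(l)}|\Big\},$$
where superscripts denote coordinates. This yields a sheet $\mathcal M_n$ with $V(\mathcal M_n)\ge V(\mathcal M_0)$. Each of its points equals $(\theta,x(t_n))$ for some $\theta\in\Theta_{j-1}$ and some values $c_i\in\mathcal B\cap C_i$. These values form a strictly diagonally dominant matrix, so they are linearly independent. The Gramian $G_j$ is a positive combination of the matrices $c_ic_i^\top$ and is therefore positive definite.

Let $\Theta_j\times\{\bar x\}$ be a nonempty level set of $P$ in $\mathcal M_n$. Its dimension $r_j$ is the ambiguity of $\mathcal M_n$. By (8),
$$d(r_{j-1})=V(\mathcal M_0)\le V(\mathcal M_n)\le m+d(r_j).$$
Every $\theta\in\Theta_j$ can produce the state $(\bar x,q)$ at time $t_n$. The data vanish from then until $j\delta$, so all these solutions reach the same state $z_j$. This completes the construction.

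If the estimator is exact in $J$ periods, every $\theta\in\Theta_J$ equals $h(J\delta,z_J)$. Thus $r_J=0$, and (3) holds. ∎

**Remark 1.** The profile can be smooth and supported in $(0,1)$, and both balls can be arbitrarily small. The lower bound therefore holds even for smooth regressors with a prescribed amplitude bound and for parameters in a prescribed ball.

### C. Periodic Jumps and Typical Regressors

The regressors in the last proof may be weak, and they depend on the estimator. We now remove both features for periodic estimators.

Fix $L\ge1$. For $c=(c_1,\dots,c_{LJ})\in\mathbb R^{nLJ}$, let $\phi_c$ consist of consecutive pulses of length $\delta/L$ with these values, followed by zero. The choice $\beta\equiv1$ gives piecewise constant regressors. Define
$$\mathcal E:=\{(\theta^*,c):\hat\theta(J\delta)=\theta^*\text{ when }\phi=\phi_c\}.$$

**Theorem 2.** *Consider a periodic estimator with $m$ integrators. Suppose that $g$ does not depend on $u$, or that $\beta(0)=0$.*

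*(a) If the estimator is analytic and $J<J^*(n,m)$, every Borel subset of $\mathcal E$ has Lebesgue measure zero.*

*(b) If $J<J^*(n-1,m)$, then $\mathcal E$ has empty interior, whether or not the estimator is analytic.*

*Proof.* Under either hypothesis, the state after a jump is determined by the time and the state before it.

(a) We prove the following statement by induction on $k\le J$.

> Let $\Theta\subset\mathbb R^n$ be an analytic submanifold of dimension $r$, with $k<J^*(r,m)$. Let $z$ be a state at time $(J-k)\delta$ that every $\theta\in\Theta$ can produce. Then every Borel subset of $\Theta\times\mathbb R^{nLk}$ on which the continuation from $z$ is exact at $J\delta$ has measure zero.

The case $k=J$, $\Theta=\mathbb R^n$ is the assertion. For $k=0$, we have $r\ge1$, and the set contains at most one point.

Let $k\ge1$. We may assume that $\Theta$ is connected. For $0\le i\le L$, let $X_i(\theta,c_1,\dots,c_i)$ be the integrator state after $i$ further pulses, before any jump. Put $Y_i:=(\theta,X_i)$. By Definition 1 and periodicity, these analytic maps are defined for all pulse values. By (F3), they all have locally constant rank outside a closed null subset of $\Theta\times\mathbb R^{nL}$.

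Near a point outside that subset, each $Y_i$ is a submersion onto an analytic sheet $\mathcal M_i$. Since $Y_i=\Psi(Y_{i-1},c_i)$, the corresponding point of $\mathcal M_{i-1}\times\mathbb R^n$ is regular, and $\mathcal M_i$ is locally a successor of $\mathcal M_{i-1}$. Let $\ell\le r$ be the ambiguity of $\mathcal M_L$. Lemma 3(b) and (8) give $d(r)-d(\ell)\le m$. Hence
$$J^*(\ell,m)\ge J^*(r,m)-1>k-1 .$$

Apply the rank theorem to $Y_L$, and then to $P$ on $\mathcal M_L$. This gives local analytic coordinates $(\vartheta,\omega)$ on $\Theta\times\mathbb R^{nL}$, with $\vartheta\in\mathbb R^\ell$, that have the following property. For fixed $\omega$, the value $X_L$ is constant, and $\vartheta\mapsto\theta$ parametrizes an analytic submanifold $\Theta_\omega$ of dimension $\ell$.

All parameters in $\Theta_\omega$ thus produce the same state after the next jump. By the induction hypothesis, the section of our Borel set at each fixed $\omega$ is null with respect to $\vartheta$ and the remaining pulse values. Fubini's theorem and a countable cover by such charts complete the induction.

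(b) Suppose $\mathcal E$ contains a product of open balls $\Theta_0\times O_1\times\dots\times O_{LJ}$. Construct $\Theta_j$ and $z_j$ as in Theorem 1, now using the $L$ pulses of each period. At pulse $i$, take any successor defined by a neighborhood $U\subset\mathcal M\times O_i$. By Lemma 1(a) and (b), the quantity $\dim\mathcal M+\frac12\ell(\ell-1)$ does not decrease. Since $\dim\mathcal M\le m+\ell$,
$$\tfrac12r_{j-1}(r_{j-1}+1)-\tfrac12r_j(r_j+1)\le m .$$
Exactness forces $r_J=0$. The list $n,n-1,\dots,1$ is then cut into at most $J$ consecutive blocks of sum at most $m$. Removing its last entry gives $J\ge J^*(n-1,m)$. ∎

**Remark 2.** For $\beta\equiv1$ and large $L$, any $L^2$ neighborhood of a nominal regressor contains $\phi_c$ for an open set of $c$. So, for periodic jumps that do not sample the data, knowing the regressor up to an arbitrarily small $L^2$ error saves no period if the flows are analytic. With $C^1$ flows and $m\ge n+1$, it saves at most one, because $J^*(n,m)\le J^*(n-1,m)+1$.

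**Remark 3.** Suppose each realization of a randomized estimator satisfies the hypotheses of (a), and exactness is a jointly measurable event. By Fubini's theorem, its probability of being exact is zero for almost every $(\theta^*,c)$. Within this class, the $n+1$ integrators of Proposition 2(b) cannot be reduced, however fast the jumps are.

**Remark 4.** Periodicity matters when the excitation level is known. In the spirit of concurrent learning [15], an estimator can store a sample whenever $\phi(t)$ is at distance at least $\varepsilon$ from the span of the stored regressors. It needs no integrator and is exact when $\int_0^T\phi\phi^\top dt>\varepsilon^2TI$. The work then moves to the continuous evaluation of the jump condition.

## V. Robustness to Measurement Noise

Let $y=\phi^\top\theta^*+w$, where $w$ is measurable and essentially bounded. We show that after twice its convergence time, the estimator with linear flow cost has an $L^2$ noise gain that depends only on the bounds on the Gramians. We make no such claim for (4)–(5).

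**Proposition 3.** *Let $J\ge2n$, and suppose $\eta I\le G_j\le\Lambda I$ for $j=1,\dots,J$, with $\eta>0$. Then (6)–(7) satisfies*
$$|\hat\theta(J\delta)-\theta^*|\le\frac{4\sqrt\Lambda}{\eta}\left(\frac nJ\int_0^{J\delta}w^2dt\right)^{1/2}\le\frac{4\sqrt{n\delta\Lambda}}{\eta}\,|w|_\infty . \tag{12}$$

*Proof.* Let $v_j$ be the vector used in $I_j$, and set
$$\bar a_j:=\frac{G_jv_j}{(v_j^\top G_jv_j)^{1/2}},\qquad \nu_j:=\frac{\int_{I_j}(v_j^\top\phi)w\,dt}{(v_j^\top G_jv_j)^{1/2}} .$$
Then $(v_j^\top\bar a_j)^2\ge\eta$ and $|\bar a_j|^2\le\Lambda$. The Cauchy–Schwarz inequality gives $\nu_j^2\le\int_{I_j}w^2dt$.

After $j$ jumps, the stored matrix is $S_j=\sum_{i\le j}\bar a_i\bar a_i^\top$. By the proof of Proposition 2, $\epsilon:=\lambda_{\min}(S_J)>0$. The error is the least-squares expression $S_J^{-1}\sum_j\bar a_j\nu_j$, so
$$|\hat\theta(J\delta)-\theta^*|^2\le\epsilon^{-1}\int_0^{J\delta}w^2dt. \tag{13}$$

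To bound $\epsilon$, we use a standard determinant argument from least-squares theory [16]. The vector $v_j$ is an eigenvector of $S_{j-1}$ with eigenvalue at most $\epsilon$. Hence
$$\frac{\det(\epsilon I+S_j)}{\det(\epsilon I+S_{j-1})}=1+\bar a_j^\top(\epsilon I+S_{j-1})^{-1}\bar a_j\ge1+\frac{\eta}{2\epsilon}.$$
Multiply these inequalities and put $\rho:=J/n\ge2$. Since $\operatorname{tr}S_J\le J\Lambda$, the arithmetic–geometric mean and Bernoulli inequalities give
$$1+\frac{\rho\Lambda}{\epsilon}\ge\det(I+S_J/\epsilon)^{1/n}\ge\Big(1+\frac{\eta}{2\epsilon}\Big)^{\rho}\ge\Big(1+\frac{\rho\eta}{4\epsilon}\Big)^2\ge1+\frac{\rho^2\eta^2}{16\epsilon^2}.$$
Thus $\epsilon\ge\rho\eta^2/(16\Lambda)$, and (13) yields (12). ∎

## VI. Examples

### A. Gradient Flows

The gradient algorithm has $m=n$, and $J^*(n,n)=\infty$. Within Definition 1, no rule for resetting its state or rescheduling its gain makes it exact in finitely many periods. One additional integrator changes this: with $m=n+1$, Lemma 4 in the Appendix shows that $(\pi^2/6-1+o(1))n$ periods are necessary and sufficient.

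### B. Scalability with Two Gradient Flows

The flows of [1] use $m=2n$ integrators. Table I gives the least number of excited periods for any estimator of that size satisfying Definition 1. For example, when $n=10$, an optimal division is
$$(11),\quad(10,9),\quad(8,7),\quad(6,5,4,3,2).$$

**Table I. Integrators and excited periods.**

| $n$ | 2 | 6 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|---|
| Integrators needed for one period | 5 | 27 | 65 | 230 | 1325 | 5150 |
| Periods needed with $2n$ integrators | 2 | 3 | 4 | 7 | 16 | 31 |

By Lemma 4, the last row grows like $(\pi^2/3-3)n\approx0.29\,n$. For $n=5000$, the largest dimension tested in [1], the bound $J^*\ge d(n)/m$ already gives at least $1251$ periods.

These numbers do not contradict the convergence theorem of [1], whose jump map has access to the past regressor. They show that, for $n\ge2$, no function of the $2n$ flowing states can replace that access.

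## VII. Conclusion

We determined the exact trade-off between flowing states and excited periods for deterministic hybrid estimators with $C^1$ flows and closed jump sets. For analytic flows and periodic jumps that do not sample the data, the same bound applies to typical piecewise constant regressors. Flows of linear cost are compatible with exact and robust estimation, but in these classes they require a number of periods proportional to $n$.

Two questions remain open here. One is the trade-off for non-Lipschitz flows, whose transition maps need not be injective. The other is whether Proposition 2(b) has a deterministic counterpart with periodic jumps, $O(n)$ integrators and a known excitation level.

## Appendix: Auxiliary Results

**Lemma 4.** *As $n\to\infty$,*
$$\frac{J^*(n,n+1)}{n}\to\frac{\pi^2}{6}-1,\qquad\frac{J^*(n,2n)}{n}\to\frac{\pi^2}{3}-3 .$$

*Proof.* Cut the list greedily, making each block as long as possible. By induction on $j$, the first $j$ greedy blocks cover at least as many entries as the first $j$ blocks of any admissible division. The greedy division is therefore optimal.

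Let $n_k$ be the number of entries in $(m/(k+1),m/k]$. Any $k$ of these entries fit in one block, and no $k+1$ of them do. For fixed $k$, the number of greedy blocks that start in this range is thus $n_k/k+O(1)$. For fixed $k_0$, at most $m/(k_0+1)$ blocks start at entries not exceeding $m/(k_0+1)$.

Divide by $n$, let $n\to\infty$, and then let $k_0\to\infty$. For $m=n+1$ and $m=2n$, the limits are, respectively,
$$\sum_{k\ge1}\frac1k\Big(\frac1k-\frac1{k+1}\Big)=\frac{\pi^2}{6}-1,\qquad\sum_{k\ge2}\frac2k\Big(\frac1k-\frac1{k+1}\Big)=\frac{\pi^2}{3}-3 .\qquad∎$$

We also use the following standard facts.

**(F1) Rank theorem.** The rank of a $C^1$ map between manifolds is lower semicontinuous, and it is locally constant on an open dense set. Near a point of that set, the map is linear in suitable charts. In particular, it maps arbitrarily small neighborhoods submersively onto embedded submanifolds. The nonempty level sets of a constant rank map are submanifolds whose tangent spaces are the kernels of its differential. For analytic maps between analytic manifolds, the charts can be taken analytic.

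**(F2) Invariance of domain.** If a nonempty manifold of dimension $k$ admits a continuous injection into a manifold of dimension $k'$, then $k\le k'$.

**(F3) Analytic rank.** An analytic family of linear maps, parametrized by a connected analytic manifold, attains its maximal rank outside a closed, nowhere dense set of measure zero.
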